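# Resilient Consensus by Anonymous Finite-State Agents via Broadcast Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient consensus in synchronous networks where up to $f$ nodes are malicious: they behave arbitrarily, but broadcast the same message to all of their neighbors. Known algorithms need either identifiers and memory that grows with the network, or local density conditions that no level of connectivity guarantees. We show that neither is necessary. In our first randomized scheme, the nodes have no identifiers and know neither the topology nor the network size $n$. Each node stores three state values and a number of bits independent of $n$, so it is a finite automaton when the values come from a finite set. The scheme is safe on every directed graph. It reaches exact consensus in finite time, with probability one, precisely on the graphs that admit classical Byzantine consensus. The undirected ones are the $(2f+1)$-connected graphs with $n\ge 3f+1$. On these, a second scheme that uses two-hop link information has polynomial expected consensus time for fixed $f$ and maximum degree, provided that one probability parameter is tuned to a polynomial bound on $n$ or is decreased over time. The connectivity $2f+1$ is optimal. If the nodes initially know only a neighborhood of fixed radius, with locally unique names, then no algorithm works on all $2f$-connected graphs, even with unlimited memory.

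## 1 Introduction

Consensus algorithms suit large networks of sensors and robots because each agent follows a small rule that does not depend on the size of the network. A central question in the security of such systems is whether this feature can be kept when some agents are adversarial. Two adversary models are standard. A Byzantine node may send different messages to different neighbors. A malicious node is limited to one broadcast message at each time, as in wireless communication.

With global information, the requirements on the network are well understood. Against $f$ Byzantine nodes, an undirected network must be $(2f+1)$-connected and have $n\ge 3f+1$ nodes (Dolev, 1982). Tseng and Vaidya (2015) found the exact condition for directed networks. Against malicious nodes, connectivity $\lfloor 3f/2\rfloor+1$ and minimum degree $2f$ are necessary and sufficient (Khan, Naqvi and Vaidya, 2019), and the directed case is also settled (Khan, Tseng and Vaidya, 2019). These algorithms accept a value when it arrives over enough disjoint paths. To recognize disjoint paths, they rely on unique identifiers, recorded routes or a map of the network.

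The control literature has concentrated on local rules. In mean subsequence reduced (MSR) algorithms, each node discards the extreme values of its neighbors (LeBlanc et al., 2013). A randomized version for quantized values was given by Dibaji, Ishii and Tempo (2018). These rules need the graph to be robust. Robustness does not follow from any level of connectivity, and verifying it is coNP-complete (Zhang, Fata and Sundaram, 2015). Relaying over $\ell$ hops weakens the requirement (Su and Vaidya, 2017; Yuan and Ishii, 2022, 2025), but on general graphs $\ell$ must grow with $n$.

Yuan and Ishii (2021) took a different approach. Since a malicious node tells all of its neighbors the same thing, they can check it using two-hop information. The resulting fully distributed scheme needs $2f+1$ two-hop paths between any two nodes at distance two. Related two-hop conditions appear in Yuan and Ishii (2024) and Lee and Panagou (2026). The 2021 paper ends by suggesting that information about more hops should reduce the requirement on the network.

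The objective of this paper is to determine how much connectivity a local algorithm needs. We consider synchronous, time-invariant networks with at most $f$ malicious nodes, and we obtain three results.

1. **Connectivity is enough (Theorem 1).** Scheme 1 is randomized and uses no identifiers, no topology information and no bound on $n$. A message consists of one state value and $\lceil\log_2(3f+3)\rceil$ bits. The scheme is safe on every directed graph. It reaches consensus almost surely, and in finite time, exactly under the condition of Tseng and Vaidya. This covers all $(2f+1)$-connected undirected graphs with $n\ge3f+1$.
2. **Polynomial time is possible (Theorem 2).** On these undirected graphs, with degrees at most $\Delta$, Scheme 2 uses two-hop link information and again has memory independent of $n$. Its expected consensus time is $n^{O(f\Delta)}$, up to a factor depending on $f$ and $\Delta$. This bound requires a probability parameter to be tuned to a polynomial bound on $n$, or to be decreased using a clock.
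3. **More hops do not lower the threshold (Theorem 3).** For any fixed $\ell$, no algorithm that starts from $\ell$-hop information with locally unique names works on all $2f$-connected graphs. Against a single Byzantine node, no level of connectivity suffices for such algorithms.

To our knowledge, these are the first resilient consensus schemes with memory independent of $n$ that work under a connectivity condition alone.

The key is a test for the independence of arbitrarily long paths that uses no names. Values travel in streams of $f+1$ colors, and a malicious node can broadcast only one color at a time. It can, however, feed different colors into paths of different lengths so that they arrive together. We prevent this by two markers that travel at different speeds. They prove to the receiver that all forged streams were being broadcast *at one common time*. Hence at most $f$ of the streams are forged.

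Several ingredients have earlier origins. Testing identities simultaneously is a known defense against Sybil attacks (Douceur, 2002), applied to one-hop radio neighbors by Newsome et al. (2004). Signals of different speeds are classical in the firing squad problem (Minsky, 1967). Fault-free networks of finite automata were studied by Rosenstiehl, Fiksel and Holliger (1972) and by Emek and Wattenhofer (2013). Our impossibility proof uses covering graphs, following Angluin (1980) and Fischer, Lynch and Merritt (1986).

Section 2 gives the problem setting. Section 3 presents the test and Scheme 1. Section 4 presents Scheme 2 and the lower bound. Examples are given in Section 5, and Section 6 concludes the paper.

## 2 Preliminaries and Problem Setting

### 2.1 Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes, where $(j,i)\in\mathcal E$ means that node $i$ hears node $j$. All in-degrees are at most $\Delta$. The graph is undirected if $\mathcal E$ is symmetric. We write $\mathcal G-\mathcal F$ for the graph with the node set $\mathcal F$ removed. An undirected graph is $\kappa$-connected if $n>\kappa$ and it stays connected after the removal of any set of fewer than $\kappa$ nodes.

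Fix $f\ge1$. A *fan* from a set $\mathcal U$ to a node $i\notin\mathcal U$ is a family of $f+1$ paths that start in $\mathcal U$, end at $i$, and pairwise share only $i$. By Menger's theorem, either such a fan exists, or some set of at most $f$ nodes other than $i$ meets every path from $\mathcal U$ to $i$. In particular, an $(f+1)$-connected graph contains a fan from any set of at least $f+1$ nodes to any node outside that set.

**Definition 1.** The graph $\mathcal G$ satisfies the *propagation condition* if the following holds for every partition $\mathcal V_1,\mathcal V_2,\mathcal F$ of $\mathcal V$ with $\mathcal V_1,\mathcal V_2\ne\emptyset$ and $|\mathcal F|\le f$. In $\mathcal G-\mathcal F$, either every node of $\mathcal V_2$ has a fan from $\mathcal V_1$, or every node of $\mathcal V_1$ has a fan from $\mathcal V_2$.

This condition is necessary and sufficient for binary Byzantine consensus when all nodes know the graph (Tseng and Vaidya, 2015). For undirected graphs, it is therefore equivalent to $(2f+1)$-connectivity together with $n\ge3f+1$. The sufficiency of these two properties is also immediate: $\mathcal G-\mathcal F$ is $(f+1)$-connected, and one of $\mathcal V_1,\mathcal V_2$ has at least $f+1$ nodes.

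### 2.2 Update Rule and Threat Model

The nodes are divided into the normal set $\mathcal N$ and the malicious set $\mathcal A$, with $|\mathcal A|\le f$. Each normal node $i$ has a state $x_i[k]$ in a set $\mathcal X\subset\mathbb R$ containing $0$ and $1$. The set $\mathcal X$ may be finite or infinite. At each time $k=0,1,\dots$, node $i$ broadcasts a message $m_i[k]$ or stays silent. It then computes its variables for time $k+1$ from the messages that it hears.

**Assumption 1.** Each normal node knows $f$, can tell its incoming links apart, and has private random bits.

**Assumption 2.** The malicious nodes know the graph and the past and present variables of all nodes, but not future random bits. They may cooperate and behave arbitrarily, except that each of them broadcasts at most one message at each time.

**Definition 2.** An algorithm reaches *resilient consensus* on $\mathcal G$ if the following hold with probability one, for all initial states and all sets and behaviors of the malicious nodes.

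1. *Safety:* $\min_{j\in\mathcal N}x_j[0]\le x_i[k]\le\max_{j\in\mathcal N}x_j[0]$ for all $i\in\mathcal N$ and all $k$.
2. *Consensus:* the normal states converge to a common limit.

The *consensus time* is the first time from which all normal states are equal and constant.

### 2.3 Information Sets

A message is a triple $(c,y,\sigma)$. It consists of a *color* $c\in\{1,\dots,f+1\}$, a *value* $y\in\mathcal X$, and a *marker* $\sigma\in\{\mathsf{fast},\mathsf{slow},\mathsf{none}\}$. Anything else is treated as silence.

Each normal node has a *mode* $\mu_i[k]$. This is $\mathsf{off}$, $\mathsf{source}(c)$ for a color $c$, or $\mathsf{relay}(j)$ for an in-neighbor $j$, which is stored as a local link number. In addition, the node may run one *verification* at a time, as defined below.

A time is *clean* if every normal node is off, silent, and has no verification in progress. Time $0$ is clean.

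## 3 Scheme 1 without Topology Information

### 3.1 Resilient Consensus Scheme 1

At each time $k$, a normal node selects an *action*, which has three parts:

- its next mode $\mu_i[k+1]$;
- the marker, $\mathsf{fast}$ or $\mathsf{slow}$, to be used if it is a source;
- whether to open a verification (and on which links), abandon one, or do neither.

A node may switch to $\mathsf{relay}(j)$ only when it hears a message from $j$. It then runs Algorithm 1.

> **Algorithm 1: Transmission and verification at node $i$**
>
> *The message $m_i[k+1]$ is determined as follows.*
>
> **(T1)** If $\mu_i[k+1]=\mathsf{off}$ or $\mu_i[k+1]\ne\mu_i[k]$, node $i$ is silent.
>
> **(T2)** Otherwise, in mode $\mathsf{source}(c)$, it sends color $c$, value $x_i[k]$, and the selected marker.
>
> **(T3)** Otherwise, in mode $\mathsf{relay}(j)$, it is silent if $j$ was silent at time $k$. If not, it copies the color and the value of $m_j[k]$. The marker is $\mathsf{fast}$ if $m_j[k]$ carries $\mathsf{fast}$. Failing that, it is $\mathsf{slow}$ if $m_j[k-1]$ carried $\mathsf{slow}$, and $\mathsf{none}$ otherwise.
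>
> *The state changes only through a successful verification.*
>
> **(V1)** If it has none in progress, node $i$ may open a verification at time $t$ on in-neighbors $j_1,\dots,j_{f+1}$ such that $m_{j_c}[t]$ has color $c$. Let $y_c$ be the value in $m_{j_c}[t]$. The node stores the point $z$ of $[\min_c y_c,\max_c y_c]$ nearest to $x_i[t]$.
>
> **(V2)** At each time $r>t$, the verification is abandoned if the action says so, or if some $j_c$ does not broadcast color $c$.
>
> **(V3)** Otherwise, it succeeds and ends at time $r$ if, for every $c$, there are times $t<s_c<r_c\le r$ such that $m_{j_c}[s_c]$ carries $\mathsf{fast}$ and $m_{j_c}[r_c]$ carries $\mathsf{slow}$. Then $x_i[r+1]=z$.

**Scheme 1.** At each time, each normal node selects one of its available actions uniformly at random and runs Algorithm 1.

Rule (T3) needs one bit of history, and (V3) needs one of three stages for each color. Thus a node stores $O(f\log(2\Delta))$ bits and three values: $x_i$, $z$, and the value in its message. The point $z$ is one of $x_i[t],y_1,\dots,y_{f+1}$, so it belongs to $\mathcal X$. For finite $\mathcal X$, each node is therefore a finite automaton that does not depend on $n$.

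### 3.2 Verification Algorithm Design

The marker $\mathsf{fast}$ takes one step per hop, while $\mathsf{slow}$ takes two. An interruption of the color also takes one step per hop. The origin of a stream must therefore keep broadcasting its color for a long time, or the interruption will overtake $\mathsf{slow}$. The next two lemmas make this precise. They hold for every way of selecting the actions.

**Lemma 1.** *Let $k_0$ be a clean time, and let $k_0\le t\le s<r$. Suppose that a node $j$ broadcasts color $c$ throughout $[t,r]$, with value $y$ at time $t$, marker $\mathsf{fast}$ at time $s$, and marker $\mathsf{slow}$ at time $r$. Then at least one of the following holds.*

*(i) Some malicious node broadcasts color $c$ at time $t$.*

*(ii) $y=x_h[t']$ for some normal node $h$ and some $t'$ with $k_0\le t'<t$.*

**Proof.** We trace the stream backward from $h_0=j$. Let $P(l)$ be the statement that
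$$t-l\ge k_0,\qquad s-l<r-2l, \tag{1}$$
and that a node $h_l$ broadcasts

- color $c$ throughout $[t-l,\,r-l]$,
- value $y$ at time $t-l$,
- $\mathsf{fast}$ at time $s-l$ and $\mathsf{slow}$ at time $r-2l$.

The statement $P(0)$ is the hypothesis. Assume $P(l)$. By (1), both marker times lie in $[t-l,r-l]$, and $l<r-s\le r-t$. Hence $t\in[t-l,r-l]$. If $h_l$ is malicious, this gives (i).

Suppose that $h_l$ is normal. It is not silent at time $t-l$, so $t-l>k_0$. By (T1), its mode is constant on $[t-l-1,r-l]$ and is not $\mathsf{off}$. If it is a source, then $y=x_{h_l}[t-l-1]$, which gives (ii).

Otherwise, it relays a fixed node $h_{l+1}$. By (T3), that node broadcasts color $c$ throughout $[t-l-1,r-l-1]$, value $y$ at time $t-l-1$, $\mathsf{fast}$ at time $s-l-1$, and $\mathsf{slow}$ at time $r-2l-2$. From (1),
$$s-l-1\le r-2l-2 .$$
Equality is impossible because a message has only one marker. Thus $P(l+1)$ holds.

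Since $P(l)$ implies $l<r-s$, the tracing ends in (i) or (ii). ∎

The time in (i) does not depend on the length of the path. This lets us compare the $f+1$ streams.

**Lemma 2.** *If $k_0$ is clean, then from time $k_0$ on, all normal states stay in*
$$\mathcal I=\Big[\min_{j\in\mathcal N}x_j[k_0],\ \max_{j\in\mathcal N}x_j[k_0]\Big].$$

**Proof.** We use induction on time. Suppose that the claim holds up to time $r\ge k_0$, and that a verification of node $i$ succeeds at time $r$. It was opened at some time $t\ge k_0$. The malicious nodes broadcast at most $f$ colors at time $t$, so some color $c$ is broadcast by none of them. Lemma 1, applied to $j_c$ and the times $t,s_c,r_c$, shows that $y_c$ is an earlier normal state. Hence $y_c\in\mathcal I$. The point $z$ lies between $x_i[t]$ and $y_c$, so $z\in\mathcal I$. ∎

In particular, agreement at a clean time is permanent. The next lemma shows that a fan of normal nodes passes the test. Its proof is in Appendix A.

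**Lemma 3.** *Consider a fan of normal nodes with first nodes $a_1,\dots,a_{f+1}$ and last node $i$. After a clean time, let each $a_c$ enter mode $\mathsf{source}(c)$ and let each interior node start relaying its predecessor. Suppose that these nodes make no other mode changes and open no verification.*

*(a) Within $n$ steps after the last mode is set, all predecessors of $i$ in the fan are broadcasting.*

*(b) Let $i$ open a verification on them at a time $t$ when they all broadcast, and not choose to abandon it. If each $a_c$ sends $\mathsf{fast}$ at some time $s_c>t$ and only $\mathsf{slow}$ afterwards, then the verification succeeds by time $\max_c s_c+2n$. It moves $x_i$ to the nearest point of $[\min_c x_{a_c},\max_c x_{a_c}]$.*

We call this procedure, followed by switching all nodes off, a *transfer* to $i$. A transfer leads from one clean time to another and can be completed in $O(n)$ steps. The malicious nodes cannot affect it, since no participant listens to them.

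### 3.3 Necessary Graph Structure for Scheme 1

We call an algorithm *oblivious* if, whenever the nodes of a set $\mathcal F$ are silent at all times, the other states have the same joint distribution as on $\mathcal G-\mathcal F$. This describes nodes that learn of a neighbor only by hearing it. Scheme 1 is oblivious.

**Theorem 1.** *Let $\mathcal G$ be a directed graph, and suppose that Assumptions 1 and 2 hold.*

*(a) Scheme 1 satisfies the safety condition in every execution.*

*(b) If $\mathcal G$ satisfies the propagation condition, then Scheme 1 reaches resilient consensus, and its consensus time has finite expectation.*

*(c) If $\mathcal G$ violates the condition, then no oblivious algorithm that is safe on all directed graphs reaches resilient consensus on $\mathcal G$, whatever its memory and message size. In particular, Scheme 1 does not.*

**Proof.** *(a)* Apply Lemma 2 with $k_0=0$.

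*(b)* We give a sequence of actions that leads from any configuration to agreement at a clean time, whatever the malicious nodes do. First, all normal nodes switch off and abandon their verifications. This produces a clean time.

If the normal states are not all equal, let $\mathcal V_1$ be the set of normal nodes with the smallest state, and let $\mathcal V_2=\mathcal N\setminus\mathcal V_1$. Apply Definition 1 with $\mathcal F=\mathcal A$. There are two cases.

- Every node of $\mathcal V_2$ has a fan from $\mathcal V_1$. We perform one transfer to each of them, after which all normal states are equal.
- Every node of $\mathcal V_1$ has a fan from $\mathcal V_2$. We perform one transfer to each of them. Each takes the smallest state among its sources. The old minimum disappears, and no new value appears.

In both cases, the number of distinct normal states decreases. Repeating this gives agreement at a clean time after at most $n^2$ transfers, and hence within $T=O(n^3)$ steps.

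Let $M$ bound the number of actions available to a node. Given any past, the normal nodes follow this sequence with probability at least $M^{-nT}$. The agreement is then permanent by Lemma 2. Thus the expected consensus time is at most $TM^{nT}$.

*(c)* Let $\mathcal V_1,\mathcal V_2,\mathcal F$ violate the condition, and put $\mathcal G'=\mathcal G-\mathcal F$. Some node $b\in\mathcal V_2$ has no fan from $\mathcal V_1$ in $\mathcal G'$. By Menger's theorem, a set $\mathcal C\not\ni b$ with $|\mathcal C|\le f$ meets all paths from $\mathcal V_1$ to $b$. Let $\mathcal R$ be the set of nodes that can reach $b$ in $\mathcal G'-\mathcal C$. Then $b\in\mathcal R\subset\mathcal V_2$, and every edge of $\mathcal G'$ entering $\mathcal R$ comes from $\mathcal C$.

In the first execution, $\mathcal V_1$ starts at $0$, $\mathcal V_2$ starts at $1$, and $\mathcal F$ is malicious and silent. By obliviousness, we may regard it as an execution on $\mathcal G'$ without malicious nodes.

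The second execution is on $\mathcal G'$, with $\mathcal C$ malicious and all normal states initially $1$. The nodes of $\mathcal C$ simulate all nodes outside $\mathcal R$ as in the first execution, using the actual messages of $\mathcal R$. They broadcast their simulated messages.

The states in $\mathcal R$ have the same distribution in both executions. Safety in the second gives $x_b[k]=1$ for all $k$ almost surely, so the same holds in the first. By symmetry, some node of $\mathcal V_1$ stays at $0$ in the first execution. Hence consensus fails. ∎

**Corollary 1.** *Scheme 1 reaches resilient consensus, with almost surely finite consensus time, on every $(2f+1)$-connected undirected graph with $n\ge3f+1$.*

**Remark 1.** The proof of (b) starts from an arbitrary configuration. Hence the normal nodes also regain permanent agreement after a transient corruption of all their variables.

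## 4 Scheme 2 with Two-hop Information

Scheme 1 finds its fans by chance, and our bound on its consensus time is exponential. In this section, the nodes search for the fans. We assume that $\mathcal G$ is undirected and $(2f+1)$-connected, with $n\ge3f+1$.

**Assumption 3.** Each node numbers its links with distinct numbers from $\{1,\dots,\Delta\}$. Each normal node knows the number that each neighbor gives to their common link.

This follows from the two-hop knowledge assumed by Yuan and Ishii (2021), by numbering the neighbors in the order of their names. It allows a broadcast message to be addressed to one neighbor.

### 4.1 Resilient Consensus Scheme 2

The search is carried out by a *token*, which is a finite program state passed from node to node in a separate field of the broadcast. Malicious nodes can create, alter and destroy tokens. This does not endanger safety, because a token only selects actions for Algorithm 1.

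Besides its state, each normal node $i$ keeps two records.

- The *label* consists of a set of *closed* links and two numbers $a_i^1,a_i^2\in\{0,\dots,f+1\}$. The default label has no closed links and both numbers zero.
- The *workspace* consists of the mode, the verification, a finite scratch memory, and at most one token. A *blank* workspace has mode $\mathsf{off}$, empty scratch memory, no verification and no token.

A token reads its host's records and incoming messages. It may change the scratch memory, set the mode, or open a verification. It then stays, vanishes, or moves across an open link. To move, it is broadcast together with the link number and removed from its host. The addressed neighbor accepts it only if the link is open at that end. If several tokens meet, all but one vanish. A token also vanishes in any situation for which its program gives no instruction.

A node without a token keeps its mode and neither opens nor chooses to abandon a verification. A source selects $\mathsf{fast}$ when it holds a token, and $\mathsf{slow}$ otherwise.

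**Scheme 2.** At each time $k$, each normal node executes one step of the token program in Algorithm 2 if it holds a token, and runs Algorithm 1. It then makes two independent random choices, with a parameter $p[k]\in(0,1/2]$.

1. With probability $p[k]$, the label is reset to the default. With probability $p[k]^2$, it is replaced by a uniformly random label. Otherwise it is unchanged.
2. With probability $p[k]$, the workspace is made blank. With probability $p[k]^2$, it is made blank and given a new token. Otherwise it is unchanged.

Making a workspace blank amounts to selecting $\mathsf{off}$ and abandoning the verification. Hence Lemma 2 applies to Scheme 2.

### 4.2 Search Algorithm Design

> **Algorithm 2: Token program**
>
> For $\rho=1,2$, visit the nodes in depth-first order, using open links only. At each node $i$ with $a_i^\rho=0$, do the following.
>
> 1. Find a fan from $\{j:a_j^\rho\ne0\}$ to $i$ by augmenting paths, and record it in the scratch memories.
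> 2. Traverse the graph. Put each $j$ with $a_j^\rho\neq0$ in mode $\mathsf{source}(a_j^\rho)$, and make each interior node of the fan relay its predecessor.
> 3. Wait at $i$ until all of its predecessors broadcast, and open a verification on them.
> 4. Traverse the graph once, and then wait at $i$ until the verification has ended.
> 5. Traverse the graph, switching all nodes off and erasing the fan.

Rank the normal nodes by their states, breaking ties arbitrarily. We call a configuration *ready* if the following hold:

- every normal node has closed exactly its links to malicious nodes;
- the $f+1$ normal nodes of lowest rank have the numbers $a^1=1,\dots,f+1$, those of highest rank have $a^2=1,\dots,f+1$, and all other numbers are zero;
- all normal workspaces are blank, except for one new token.

**Lemma 4.** *Algorithm 2 can be implemented with token and scratch memories whose sizes depend only on $f$ and $\Delta$. From a ready configuration, if the random choices change nothing, it gives agreement at a clean time within $T=C_0n^2$ steps, where the integer $C_0$ depends only on $f$ and $\Delta$.*

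The proof is in Appendix B. The closed links are a guess of the malicious set, like the candidate sets enumerated by Tseng and Vaidya (2015). Only $O(f\Delta)$ nodes need a label other than the default. Moreover, wrong labels and stray tokens disappear much faster than normal nodes create them. This leads to the next lemma, which is proved in Appendix C.

**Lemma 5.** *Let $0<p\le1/4$, $\tau=\lceil p^{-1}\ln(6n)\rceil$ and $W=2\tau+T+2$. Consider $W$ consecutive steps during which $p\le p[k]\le2p$. Given any past, agreement at a clean time occurs by the end of these steps with probability at least some $q=q(n,p,f,\Delta)>0$. If $p\le n^{-3}$, then*
$$q\ge\gamma\,p^{10f\Delta},\qquad W\le C_1p^{-2},$$
*where $\gamma,C_1>0$ depend only on $f$ and $\Delta$.*

### 4.3 Necessary Graph Structure for Scheme 2

**Theorem 2.** *Let $\mathcal G$ be undirected and $(2f+1)$-connected, with $n\ge3f+1$ and degrees at most $\Delta$. Suppose that Assumptions 1–3 hold. Then Scheme 2 reaches resilient consensus in each of the following cases, where $C$ depends only on $f$ and $\Delta$.*

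*(a) If $p[k]$ is any constant in $(0,1/4]$, the expected consensus time is finite.*

*(b) If $p[k]=\bar n^{-3}$ for some $\bar n\ge n$, it is at most $C\,\bar n^{32f\Delta}$.*

*(c) If $p[k]=\frac14(k+1)^{-\alpha}$ with $\alpha=1/(20f\Delta+4)$, it is at most $C\,n^{64f\Delta}$.*

For finite $\mathcal X$, the nodes in (a) and (b) are finite automata whose number of states is independent of $n$. In (b), the bound $\bar n$ enters only the transition probabilities. In (c), no bound on $n$ is needed, but the nodes must have access to the time $k$.

**Proof.** By Lemma 2, safety holds and agreement at a clean time is permanent. For constant $p$, apply Lemma 5 to consecutive windows. The expected consensus time is at most $W/q$, which proves (a).

Put $\beta=10f\Delta$, and note that $f\Delta\ge3$. In case (b),
$$W/q\le (C_1/\gamma)\,\bar n^{3(\beta+2)},\qquad 3(\beta+2)\le32f\Delta .$$

For (c), take an integer $K\ge n^{3/\alpha}$ and put $p=\frac14(2K)^{-\alpha}$. Then $p\le n^{-3}$, and $p\le p[k]\le2p$ for $K\le k<2K$. This interval contains $\lfloor K/W\rfloor$ disjoint windows. Since $\alpha(\beta+2)=1/2$, the probability that the consensus time exceeds $2K$ is at most
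$$\exp\big(-q\lfloor K/W\rfloor\big)\le\exp\big(1-qK/W\big)\le\exp\big(1-\gamma'\sqrt K\big),$$
where $\gamma'>0$ depends only on $f$ and $\Delta$. Summing over $K$ bounds the expectation by $2n^{3/\alpha}$ plus a constant. Finally, $3/\alpha=60f\Delta+12\le64f\Delta$. ∎

We now show that more local information cannot reduce the connectivity. We call an algorithm *$\ell$-local* if each node initially knows only the parameters of the algorithm, its own state, and the subgraph within $\ell$ hops with its link numbers and node names. The names are only guaranteed to differ between nodes at distance at most $2\ell$. Memory, message size and private randomness are unrestricted, a clock is allowed, and messages may be relayed over any distance. Both of our schemes are $2$-local.

**Theorem 3.** *Let $f,\ell\ge1$ and $\kappa\ge2$.*

*(a) Under Assumption 2, no $\ell$-local algorithm reaches resilient consensus on all $2f$-connected, $4f$-regular graphs.*

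*(b) No $\ell$-local algorithm reaches resilient consensus against at most one Byzantine node on all $\kappa$-connected, $\kappa^2$-regular graphs.*

**Proof.** Let $(m,s)=(2,f)$ in (a) and $(m,s)=(\kappa,1)$ in (b), and put $D=m^2s$. For fixed $D\ge3$, a random $D$-regular graph is $D$-connected with probability tending to one, and its girth exceeds any fixed number with probability tending to a positive limit (Wormald, 1999). Hence there is a $D$-regular, $D$-connected graph $\mathcal Q$ of girth greater than $2\ell+1$ that contains a set $\mathcal C$ of $s$ pairwise nonadjacent nodes. Give its nodes distinct names. Divide the neighbors of each $c\in\mathcal C$ into $m$ groups of size $ms$, indexed by $\mathbb Z_m$.

We construct a graph $\mathcal G$ whose nodes are the pairs $(v,a)$, where $v$ is a node of $\mathcal Q$ and $a\in\mathbb Z_m$. For every $a$, it has the following edges:

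- $(u,a)$ is joined to $(v,a)$ if $u,v\notin\mathcal C$ are adjacent in $\mathcal Q$;
- $(c,a+g)$ is joined to $(v,a)$ if $c\in\mathcal C$ and $v$ is in group $g$ of $c$.

Names and link numbers are copied from $\mathcal Q$. The projection $(v,a)\mapsto v$ is a bijection on the links of each node. By the girth bound, it maps $\ell$-hop neighborhoods isomorphically, and two nodes with the same name are more than $2\ell$ hops apart. Thus the naming is admissible, and $(v,a)$ has the same initial topology information as $v$.

The graph $\mathcal G$ consists of $m$ copies $\mathcal Q_a$ of $\mathcal Q-\mathcal C$ and $ms$ connecting nodes $(c,a)$. Remove fewer than $ms$ nodes. Each copy stays connected, because $D-s\ge ms$. Some connecting node survives, and it keeps at least one of its $ms$ neighbors in each copy, as does every other surviving connecting node. Hence both $\mathcal G$ and $\mathcal Q$ are $D$-regular and $ms$-connected. Suppose that the algorithm works on both.

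*(a)* On $\mathcal G$, let $\mathcal Q_0$ and the nodes $(c,0)$ start at $0$, and let $\mathcal Q_1$ start at $1$. The $f$ nodes $(c,1)$ are malicious. At each time, $(c,1)$ broadcasts the same message as the normal node $(c,0)$, which Assumption 2 permits.

Fix $a\in\{0,1\}$. On $\mathcal Q$, let $\mathcal C$ be malicious and let all normal nodes start at $a$. The malicious nodes simulate the part of $\mathcal G$ outside $\mathcal Q_a$, identifying $\mathcal Q_a$ with $\mathcal Q-\mathcal C$. Each $c$ broadcasts the common message of $(c,0)$ and $(c,1)$.

The states in $\mathcal Q_a$ and in $\mathcal Q-\mathcal C$ have the same distribution. By safety on $\mathcal Q$, they stay at $a$ almost surely. This holds for both values of $a$, so consensus fails on $\mathcal G$.

*(b)* Let all nodes of $\mathcal G$ be normal, with $\mathcal Q_1$ starting at $1$ and all other nodes at $0$. For $a\in\{0,1\}$, use the same simulation on $\mathcal Q$. The single Byzantine node $c$ now sends the message of $(c,a+g)$ to its group $g$. Again $\mathcal Q_0$ stays at $0$ and $\mathcal Q_1$ stays at $1$. ∎

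### 4.4 Discussion

Table 1 compares the thresholds. With global information, broadcast communication lowers the required connectivity by a constant factor. With local information, it decides whether any connectivity is sufficient. Additional hops can help on particular graphs (Yuan and Ishii, 2022), but Theorem 3 shows that they do not lower the threshold.

**Table 1.** Least connectivity that guarantees resilient consensus on undirected graphs.

| Information | Malicious nodes | Byzantine nodes |
|---|---|---|
| Identifiers and full topology | $\lfloor3f/2\rfloor+1$, for degrees at least $2f$ (Khan, Naqvi and Vaidya, 2019) | $2f+1$, for $n>3f$ (Dolev, 1982) |
| $\ell$-local, for any fixed $\ell$ | $2f+1$, for $n>3f$ (Corollary 1, Theorem 3(a)) | None suffices (Theorem 3(b)) |

Our results have several limits. The nodes do not identify the malicious nodes, and they do not learn when consensus has been reached. The exponents in Theorem 2 are too large to give practical guarantees. Finally, algorithms that notice silent neighbors can succeed on some graphs that violate the propagation condition. An example is the MSR algorithm on the complete graph with $2f+1$ nodes, with missing values replaced by a default.

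## 5 Examples

### 5.1 Why the Markers Are Needed

Let $f=1$, and suppose that a malicious node reaches node $i$ both directly and through a chain of $L$ normal relays. It broadcasts color 1 for a long time and then switches to color 2. For $L$ steps, node $i$ hears both colors. Since $L$ is unbounded, no fixed waiting time protects $i$.

The markers make the waiting time grow with $L$. Table 2 shows how the gap between them widens at each hop.

**Table 2.** Markers along a path.

| Time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Origin | fast | slow | slow | slow | slow | slow |
| First relay | | fast | none | slow | slow | slow |
| Second relay | | | fast | none | none | slow |

If $i$ opens a verification on the two streams at time $t$, the malicious node is broadcasting color 2 at that time. Color 1 is therefore interrupted at the end of the chain by time $t+L$. There, a $\mathsf{slow}$ can follow a $\mathsf{fast}$ only after at least $L+1$ steps. Hence the verification is abandoned.

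### 5.2 Networks beyond the Reach of Fixed-Hop Rules

Fix $\ell\ge1$ and $\kappa\ge2f+1$. Take two long rings in which each node is adjacent to the $\kappa$ nearest nodes on either side. Join the rings by $\kappa$ disjoint edges whose ends are more than $2\ell$ hops apart within each ring. The resulting graph is $\kappa$-connected and has degrees at most $2\kappa+1$.

All paths of at most $\ell$ hops from one ring to a given node of the other use the same joining edge. The $\ell$-hop MSR rules therefore discard every differing value from the other ring. If the rings start at $0$ and $1$, no state ever changes, even without an attack. The two-hop path condition of Yuan and Ishii (2021) also fails at each joining edge. By Corollary 1, one and the same local rule reaches resilient consensus on all of these graphs, for every $\ell$ and every ring length.

## 6 Conclusions

We have shown that in synchronous broadcast networks with $n\ge3f+1$, connectivity $2f+1$ is enough for anonymous randomized agents, with memory independent of $n$, to tolerate $f$ malicious nodes. No algorithm based on a fixed number of hops of initial information can lower this threshold. The main tool is a two-speed test, which certifies the independence of paths through timing.

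Two questions on speed remain open. The first is whether polynomial time is possible with a single finite automaton that has neither a tuned probability nor a clock. The second is whether the exponent can be made independent of $f$ and $\Delta$. The test also relies on synchronous links, and its extension to delayed communication is left for future work.

## Appendix A. Proof of Lemma 3

Consider one path $a_c=h_0,h_1,\dots,h_L,i$ of the fan, where $L\le n-2$. The state of $a_c$ is constant. Since we start from a clean time, every message sent by $h_0,\dots,h_L$ has color $c$ and value $x_{a_c}$. By (T1)–(T3) and induction on $l$, node $h_l$ starts broadcasting at most $l+1$ steps after the last mode is set, and it never stops once it has started. This proves (a).

If $h_L$ broadcasts at time $t$, then all earlier nodes of the path have already started. Hence all of them broadcast from time $t$ on, and the verification is not abandoned under (V2).

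We claim that $h_l$ sends $\mathsf{fast}$ at time $s_c+l$ and never afterwards, and that it sends $\mathsf{slow}$ at all times from $s_c+2l+1$ on. This holds for $l=0$ by assumption, and (T3) carries it from $l$ to $l+1$. For $l=L$, it shows that the requirement of (V3) for color $c$ is met by time $s_c+2n$. The new state is given by (V1). ∎

## Appendix B. Proof of Lemma 4

In a ready configuration, the open links form the graph $\mathcal H=\mathcal G-\mathcal A$. It is $(f+1)$-connected and has at least $2f+1$ nodes. Tokens from malicious nodes are rejected, and no relay or verification uses a closed link. Thus the malicious nodes have no influence on the run.

*Traversals.* A depth-first traversal needs a visited bit, a parent link and a link counter at each node. It returns to its starting node after $O(\Delta n)$ steps. A second traversal, with the meaning of the visited bit reversed, clears these fields. The outer loop, the inner traversals and the searches below use separate copies of the fields.

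*Finding a fan.* We use the standard reduction to network flow (Ford and Fulkerson, 1962). Split each node $v\ne i$ into $v^{\rm in}$ and $v^{\rm out}$, joined by an arc. For each link from $u\ne i$ to $v$, add an arc from $u^{\rm out}$ to $v^{\rm in}$. Add a supply arc into $j^{\rm in}$ for each $j$ with $a_j^\rho\ne0$. All capacities are one, and the sink is $i^{\rm in}$. Each node stores the flow on its incident arcs, which takes $O(\Delta)$ bits.

The token runs a depth-first search from the sink, following residual arcs backward, until it finds an unused supply arc. It can do so because every link may be crossed in both directions. It returns along the parent pointers while augmenting the flow, and then clears the search fields by a traversal. Since a fan exists, $f+1$ successive searches succeed. The resulting flow consists of a fan and possibly some cycles disjoint from it. The token marks the fan by following each of its paths backward from $i$ and returning. Step 1 thus takes $O(f\Delta n)$ steps.

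*Transfers.* Steps 2–5 perform a transfer. The traversal in Step 4 visits every source after the verification has been opened. The last visit to a source makes it send $\mathsf{fast}$, and it sends only $\mathsf{slow}$ from then until Step 5. By Lemma 3, both waiting periods last $O(n)$ steps. There are at most $2n$ transfers, so the total time is $O(f\Delta n^2)$.

*Agreement.* Let $v$ be the state of rank $f+1$ in the ready configuration. For $\rho=1$, the largest source state is $v$, and every target has state at least $v$. After this pass, all nodes of rank at least $f+1$ have state $v$. As $|\mathcal N|\ge2f+1$, they include all sources for $\rho=2$. The second pass therefore moves every other normal node to $v$, and it ends at a clean time. ∎

## Appendix C. Proof of Lemma 5

Let $\mathcal U$ be the set of normal nodes with a malicious neighbor, so that $|\mathcal U|\le f\Delta$. A node has at most $\Lambda=2^\Delta(f+2)^2$ labels. Each random choice has the outcome "unchanged" with probability at least $1-2p-4p^2\ge1-3p$. We consider three consecutive phases.

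*Phase 1 (one step).* Every node of $\mathcal U$ draws the label that closes exactly its links to $\mathcal A$ and has both numbers zero. This has probability at least $(p^2/\Lambda)^{f\Delta}$.

*Phase 2 ($2\tau$ steps).* Let $E$ be the event that, during this phase, no normal node draws a random label or creates a token, and no node of $\mathcal U$ resets its label. Then
$$\Pr(E)\ge(1-4p^2)^{4n\tau}(1-3p)^{2f\Delta\tau}.$$
The event $E$ restricts each random choice separately. Conditioned on $E$, the choices therefore remain independent of each other and of the past. At each step, each workspace is made blank with probability at least $p$, and each label outside $\mathcal U$ is reset with probability at least $p$.

Under $E$, no token enters from $\mathcal A$, and none is created or duplicated. The expected number of tokens at normal nodes thus shrinks by a factor of at most $1-p$ in each step. Since $n(1-p)^\tau\le1/6$, each of the following has conditional probability at most $1/6$:

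- some token survives the first $\tau$ steps;
- some workspace is not made blank during the last $\tau$ steps;
- some label outside $\mathcal U$ is never reset.

Without tokens, a blank workspace stays blank. So with conditional probability at least $1/2$, the phase ends with all workspaces blank, exactly the links to $\mathcal A$ closed, and all numbers zero.

*Phase 3 ($T+1$ steps).* No verification is in progress, so the ranks do not change in the first step. In this step, the at most $2f+2$ nodes that need nonzero numbers draw the labels required for readiness, and one fixed normal node creates a token. All other random choices in this phase have the outcome "unchanged". This has probability at least
$$(p^2/\Lambda)^{2f+2}\,p^2\,(1-3p)^{2n(T+1)} .$$
The configuration after the first step is ready, and Lemma 4 gives agreement at a clean time.

Multiplying these bounds, we may take
$$q=\frac{p^{\,2f\Delta+4f+6}}{2\Lambda^{f\Delta+2f+2}}\;(1-4p^2)^{4n\tau}\,(1-3p)^{2f\Delta\tau}\,(1-3p)^{2n(T+1)}>0 .$$

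Now let $p\le n^{-3}$. We use $n\ge4$, the bound $p\tau\le\ln(6n)+1$, and the inequality $1-u\ge e^{-2u}$ for $0\le u\le3/4$. They give
$$(1-4p^2)^{4n\tau}\ge e^{-32},\qquad (1-3p)^{2n(T+1)}\ge e^{-12(C_0+1)},$$
$$(1-3p)^{2f\Delta\tau}\ge(6en)^{-12f\Delta}\ge(6e)^{-12f\Delta}\,p^{4f\Delta}.$$
The total exponent of $p$ is $6f\Delta+4f+6$, which is at most $10f\Delta$ because $\Delta\ge3$. Finally, $\ln(6n)\le1/p$ and $n^2\le1/p$, so $W\le C_1p^{-2}$. ∎
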